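# Online Adversarial Linear Optimization under One-bit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear optimization in which an adversary picks a new reward vector in every round, and the learner sees a single bit drawn from the logit model. Zhang, Yang, Jin and Zhou (2015) obtained $\widetilde O(\sqrt T)$ regret for a fixed vector and left the adversarial case open. We show that the exponent of the minimax regret is
$$\max\Big\{1-\frac{\alpha}{2},\ \frac{2}{2+p\alpha}\Big\}.$$
Here $p\in[1,2]$ measures the curvature of the decision set, and $\alpha\in(0,1]$ measures the stability of analytic continuation from the set to the origin. The formula holds for all polytopes, for all norm balls with any center, and for every other convex body in generic position. For sets containing the origin, it gives $\widetilde\Theta(\sqrt T)$ on a ball and $\widetilde\Theta(T^{2/3})$ on a polytope. For sets missing the origin, the norm bound $R$ on the rewards enters the exponent, which tends to $1$ as $R$ grows. On the unit ball, we give an algorithm with regret $\widetilde O((d+R\sqrt d)\sqrt T)$ and nearly linear cost per round.

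## 1 Introduction

In advertising and recommendation, a system seeks actions of high utility but observes only whether the user clicks. Zhang et al. (2015) formalized this as linear optimization under one-bit feedback. In their model all users share one unknown preference vector, and their algorithm has regret $\widetilde O(d\sqrt T)$ on every decision set. They closed by asking what happens when an adversary may change the vector.

We consider that question. Let $\mathcal D$ be a convex body (compact, convex, with nonempty interior) in the unit ball of $\mathbb R^d$. An oblivious adversary chooses $w_1,\dots,w_T$ in $\mathcal B_R=\{w:\|w\|\le R\}$. In round $t$, the learner submits $x_t\in\mathcal D$ and receives $y_t\in\{\pm1\}$, where
$$\Pr[y_t=y\mid x_t]=\sigma(y\,x_t^\top w_t),\qquad \sigma(u)=\frac1{1+e^{-u}}.\tag{1}$$
As in the regret theorem of Zhang et al., performance is measured by the linear regret. Its minimax value is
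$$V_T=\inf_{\text{learner}}\ \sup_{w_1,\dots,w_T}\Big[\max_{x\in\mathcal D}\sum_{t=1}^Tx^\top w_t-\mathrm E\sum_{t=1}^Tx_t^\top w_t\Big].\tag{2}$$

One-bit feedback with a fixed vector allows regret $\widetilde O(\sqrt T)$. So does real-valued feedback with adversarial vectors (Abernethy et al., 2008). We show that the combination behaves quite differently. Up to factors $T^{o(1)}$, the rates are as follows.

| Decision set ($d\ge2$) | $0\in\mathcal D$ | $0\notin\mathcal D$ |
|---|---|---|
| Ball or ellipsoid | $T^{1/2}$ | $T^{1-\alpha/2}$ |
| Ball of the norm dual to $\ell_p$, $1<p<2$ | $T^{2/(2+p)}$ | $T^{\max\{1-\alpha/2,\;2/(2+p\alpha)\}}$ |
| Polytope | $T^{2/3}$ | $T^{2/(2+\alpha)}$ |

In the last column, $\alpha\in(0,1)$ depends on $\mathcal D$ and $R$, and it tends to $0$ as $R\to\infty$. With a fixed vector, $R$ affects only the constant in the regret. Here it affects the exponent. All our lower bounds hold already for i.i.d. vectors $w_t$, that is, for a heterogeneous population of users.

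The reason is as follows. If $w_t$ has law $\mu$, the mean feedback at $x$ is $F_\mu(x)=\int\tanh(x^\top w/2)\,d\mu(w)$. The learner needs the mean of $\mu$, which is $2\nabla F_\mu(0)$. It must therefore extrapolate an analytic function from $\mathcal D$ to the origin, and the poles of $\tanh$ limit how well this can be done. Moreover, the adversary can make the feedback uninformative near the best actions, so that information must be bought with regret.

Our main technical step is a change of variables under which the functions $F_\mu$ correspond, in both directions, to polynomials bounded on complex discs through the origin. Polynomials can be multiplied, and this lets us build hard instances that match the upper bound.

## 2 Related Work

### 2.1 Logistic and Generalized Linear Bandits

Filippi et al. (2010) introduced generalized linear bandits. Zhang et al. (2015) gave an online algorithm for the logit model, whose bound on the linear regret carries a factor of order $e^R$. Later work sharpened the regret in expected clicks (Faury et al., 2020; Abeille et al., 2021). The two regrets are equivalent up to constants for a fixed vector, but not for changing vectors. We study only (2).

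Recent results allow drift, switches or corruptions (Wang et al., 2026; Lee and Oh, 2026; Kim et al., 2026). Their bounds grow with the total amount of change, and become vacuous if $w_t$ moves by a constant in every round. We know of no earlier sublinear bound for (2).

### 2.2 Adversarial Linear Bandits

With real-valued feedback, regret $\widetilde O(\mathrm{poly}(d)\sqrt T)$ is attainable on every convex body (Abernethy et al., 2008; Bubeck et al., 2012). Curvature can improve the dependence on $d$ (Kerdreux et al., 2021), but it does not change the minimax exponent. Our efficient algorithms combine a new estimator with the ball algorithm of Bubeck et al. (2012) and the spanners of Awerbuch and Kleinberg (2004).

### 2.3 Partial Monitoring

Our problem is an infinite partial monitoring game. Nontrivial finite games have exponent $1/2$, $2/3$ or $1$ (Bartók et al., 2014). Kirschner et al. (2020) showed that curvature helps in stochastic linear partial monitoring. Lattimore (2022) related the minimax regret to an information ratio, and constructed games with every exponent in $[1/2,1]$.

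Our general algorithm is a version of exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021; Foster et al., 2022; Xu and Zeevi, 2023). That framework reduces regret to a one-round trade-off. Our contribution is to evaluate the trade-off for (1), from above and from below.

### 2.4 Mixed Logit and Analytic Continuation

With i.i.d. vectors, (1) is the random-coefficients logit model. Fox et al. (2012) proved that it is identified, using derivatives at the origin and analyticity. Corollary 3 gives the optimal exponent for estimating its mean. Fractional rates are familiar in analytic continuation in one variable (Demanet and Townsend, 2019). Complex analysis has also been used to find hard instances in population recovery (Polyanskiy et al., 2017).

## 3 Adversarial Learning for the Logit Model

We present the algorithm, then the guarantees, and then faster algorithms for sets containing the origin.

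Write $\theta(u)=\tanh(u/2)$, so that $y_t$ has mean $\theta(x_t^\top w_t)$. Unless stated otherwise, $T$ is sufficiently large, and $c,C>0$ may depend on $\mathcal D$, $R$ and any other fixed parameters, but not on $T$.

### 3.1 The Algorithm

Let $\mathcal A\subset\mathcal D$ be the union of a $(1/T)$-net of size $O(T^d)$ and the exploration set $N$ of Lemma 2. The learner keeps a strictly positive distribution $q$ on $\mathcal A$.

A *plan* consists of a sampling distribution $P$ on $\mathcal A$ and, for each outcome $(x,y)$, a new distribution $q^+(\cdot\mid x,y)\ge q/2$. Given $\lambda>0$, its cost against a comparator $z$ and a vector $w$ is
$$L(z,w)=\sum_{x}P(x)\Big[(z-x)^\top w-\lambda\sum_{y=\pm1}\sigma(yx^\top w)\log\frac{q^+(z\mid x,y)}{q(z)}\Big].\tag{3}$$
Thus regret against $z$ is offset by an increase in the weight of $z$.

**Algorithm 1**

1. Take $\lambda$ from Lemma 3, and let $q_1$ be uniform on $\mathcal A$.
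2. For $t=1,\dots,T$:
   - With $q=q_t$, find a plan minimizing $\max_{z\in\mathcal A,\,w\in\mathcal B_R}L(z,w)$.
   - Submit $x_t\sim P$ and observe $y_t$.
   - Set $q_{t+1}=q^+(\cdot\mid x_t,y_t)$.

### 3.2 Theoretical Guarantees

The rate depends on two properties of the decision set.

**Curvature.** Let $h(u)=\max_{x\in\mathcal D}x^\top u$, and define
$$\Delta(u,e)=h(u+e)+h(u-e)-2h(u),\qquad \rho(s)=\max_{\|u\|=1,\ \|e\|\le s}\Delta(u,e).$$
This is the modulus of smoothness of $h$. It is invariant under translations of $\mathcal D$, and $0\le\Delta(u,e)\le2\|e\|$. Put
$$p=\sup\{p'\le2:\rho(s)=O(s^{p'})\text{ as }s\to0\}\in[1,2].$$
For $\kappa>0$, define $\rho_\kappa$ like $\rho$, but restricted to directions with $|h(u)|\ge\kappa$. Set $\rho_\kappa=0$ if there are none.

**Continuation to the origin.** The map
$$\Psi(v)=\frac{2\pi}{R}\cdot\frac{v}{1-v^\top v}$$
is a diffeomorphism from the open unit ball onto $\mathbb R^d$. Let $E=\Psi^{-1}(\mathcal D)$. For a real polynomial $G$ in $d$ variables, put
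$$\|G\|_E=\max_{v\in E}|G(v)|,\qquad \|G\|_*=\max\{|G(\zeta\xi)|:\zeta\in\mathbb C,\ |\zeta|\le1,\ \xi\in\mathbb R^d,\ \|\xi\|=1\}.$$
We define $\alpha$ as the largest number in $[0,1]$ such that
$$|G(0)|\le\|G\|_E^{\alpha}\,\|G\|_*^{1-\alpha}\quad\text{for all nonzero even polynomials }G.\tag{4}$$
It is an analogue in several variables of the harmonic measure of $E\cup(-E)$ seen from the origin.

**Lemma 1.** *We have $\alpha>0$, and $\alpha=1$ if and only if $0\in\mathcal D$. If $0\notin\mathcal D$, then $\alpha\to1$ as $R\to0$, and $\alpha\to0$ as $R\to\infty$.*

Define
$$\Gamma_T(\alpha,\rho)=T^{1-\alpha/2}+\sup_{0<s\le1}\min\Big\{T\rho(s),\ \frac{(T\rho(s))^{1-\alpha/2}}{s}\Big\}.$$

**Theorem 1.** *For every convex body $\mathcal D$ and every $R>0$:*

*(a) The regret of Algorithm 1 is at most $C(\log T)^C\,\Gamma_T(\alpha,\rho)$.*

*(b) For every $\kappa>0$ and every $a\in(\alpha,1]\cup\{1\}$,*
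$$V_T\ge c(\log T)^{-C}\,\Gamma_T(a,\rho_\kappa).$$
*The lower bound holds even against i.i.d. vectors $w_t$.*

**Corollary 2.** *Let $\beta=\max\{1-\alpha/2,\ 2/(2+p\alpha)\}$.*

*(i) If the origin is interior to $\mathcal D$, or $\mathcal D$ has a center of symmetry, then $V_T=T^{o(1)}\Gamma_T(\alpha,\rho)$.*

*(ii) The rates in the table of Section 1 hold. Those for $0\in\mathcal D$ hold up to polylogarithmic factors.*

*(iii) For every convex body, $\limsup_{T\to\infty}\log V_T/\log T\le\beta$. Equality holds in cases (i) and (ii). For an arbitrary body, it holds for all translates whose translation vector avoids one fixed hyperplane.*

The same constant governs estimation.

**Corollary 3.** *Let the $w_t$ be i.i.d. from an unknown law on $\mathcal B_R$. The minimax expected Euclidean error in estimating $\mathrm E w_t$ from $T$ adaptive queries in $\mathcal D$ is $T^{-\alpha/2+o(1)}$.*

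The loss caused by $\alpha<1$ disappears for observation models without complex singularities.

**Theorem 4.** *Replace $\theta$ by a known entire function that maps $\mathbb R$ into $(-1,1)$ and has $\theta'(0)\ne0$, as in the probit model. Then $V_T\le T^{o(1)}\Gamma_T(1,\rho)$ for every convex body.*

Thus, on a ball that misses the origin, probit feedback allows regret $T^{1/2+o(1)}$ for every $R$. On the same ball, logit feedback forces regret above $T^{0.99}$ once $R$ is large enough.

### 3.3 Implementation Issues

Algorithm 1 solves a convex program whose size is exponential in $d$. When $0\in\mathcal D$, we can instead linearize the feedback by shrinking actions toward the origin.

Appendix D constructs, for $U>0$ and $\delta\in(0,1/2)$, a random pair $(s,b)$ with $s\in[0,1]$ such that
$$\big|\mathrm E[b\,\theta(su)]-u\big|\le\delta\ \text{ for }|u|\le U,\qquad |b|\le M=O\Big((1+U)\log^3\frac{1+U}{\delta}\Big).\tag{5}$$
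If the learner submits $sx$ and sees $y$, then $by$ is an almost unbiased estimate of $x^\top w$.

**Algorithm 2 (unit ball)**

1. Set $z_1=0$ and $\eta=1/(2dM\sqrt T)$.
2. For $t=1,\dots,T$, let $\gamma_t=1/(1+\|z_t\|)$.
   - With probability $1-\gamma_t$, submit $z_t/\|z_t\|$ and set $\widehat w_t=0$.
   - Otherwise draw $(s,b)$ and an independent uniform unit vector $\xi$. Submit $s\xi$ and set $\widehat w_t=d\,b\,y_t\,\xi/\gamma_t$.
   - Set $z_{t+1}=z_t+\eta\widehat w_t$.

**Theorem 5.** *Here $\widetilde O$ hides only absolute constants and a fixed power of $\log(2dT(1+R))$.*

*(a) On the unit ball, Algorithm 2 with suitable $U,\delta$ has regret $\widetilde O((d+R\sqrt d)\sqrt T)$. It uses $\widetilde O(d)$ operations per round.*

*(b) On any convex body containing the origin, given a barycentric spanner, regret $\widetilde O((1+R)\,d\,T^{2/3})$ is attainable with one projection per round.*

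For $R\le\sqrt d$, part (a) retains against an adversary the $\widetilde O(d\sqrt T)$ rate known for a fixed vector, without the factor $e^R$. By Corollary 2, the exponent in part (b) is optimal on every polytope with $d\ge2$.

## 4 Analysis

This section proves Theorem 1. The remaining proofs and the standard approximation facts are in the appendix.

For a finite signed measure $\mu$ on $\mathcal B_R$, let $\|\mu\|$ be its total variation, and write
$$w_\mu=\int w\,d\mu(w),\qquad F_\mu(x)=\int\theta(x^\top w)\,d\mu(w).$$
For a finite set $N$, let $\|F\|_N^2=|N|^{-1}\sum_{x\in N}F(x)^2$.

### 4.1 Proof of Theorem 1(a)

The first lemma says that laws with similar feedback have similar means.

**Lemma 2.** *There are a set $N\subset\mathcal D$ with $|N|\le C(\log T)^{2d}$ and a number $1\le K\le C(\log T)^{d+2}$ such that, for all probability measures $\mu,\mu'$ on $\mathcal B_R$,*
$$\|w_\mu-w_{\mu'}\|\le K\big(\|F_\mu-F_{\mu'}\|_N+1/T\big)^\alpha.$$

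The second turns this into a trade-off between regret and information.

**Lemma 3.** *Let $\lambda=CK^{2/\alpha}\Gamma_T(\alpha,\rho)$, with $C$ large enough. For each probability measure $\mu'$, there is a distribution $P$ on $\mathcal A$ such that, for every probability measure $\mu$,*
$$h(w_\mu)-\sum_xP(x)x^\top w_\mu\le\frac\lambda4\Big(\frac1T+\sum_xP(x)\big(F_\mu(x)-F_{\mu'}(x)\big)^2\Big).$$

We claim that for every $q$, some plan satisfies $L(z,w)\le\lambda/(4T)$ for all $(z,w)$.

Use the variables $P(x)$ and $J(z,x,y)=P(x)q^+(z\mid x,y)$. In these variables, the plans form a compact convex set. The cost (3) is convex because $(P,J)\mapsto P\log(P/J)$ is convex. It is continuous because $q^+(z\mid x,y)/q(z)$ lies in $[1/2,1/q(z)]$. By the minimax theorem, it suffices to find, for each finitely supported law $\Pi$ of $(z,w)$, a plan with $\mathrm E_\Pi L\le\lambda/(4T)$.

Let $\mu'$ be the law of $w$ under $\Pi$, and let $\mu_z$ be its law given $z$. Take $P$ from Lemma 3. Let $q^+(\cdot\mid x,y)$ be the average of $q$ and the posterior law $\Pi(\cdot\mid x,y)$ of $z$. For each $x$,
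$$\mathrm E\log\frac{q^+(z\mid x,y)}{q(z)}\ge\frac12\mathrm E\log\frac{\Pi(z\mid x,y)}{q(z)}\ge\frac12\mathrm E\log\frac{\Pi(z\mid x,y)}{\Pi(z)}\ge\frac14\sum_z\Pi(z)\big(F_{\mu_z}(x)-F_{\mu'}(x)\big)^2.$$
The three steps use concavity of the logarithm, nonnegativity of relative entropy, and Pinsker's inequality. Also,
$$\mathrm E_\Pi\,(z-x)^\top w\le\sum_z\Pi(z)\big(h(w_{\mu_z})-x^\top w_{\mu_z}\big).$$
Applying Lemma 3 to each $\mu_z$ proves the claim.

Now sum the claim over rounds. The logarithms telescope, so for every $z\in\mathcal A$,
$$\mathrm E\sum_{t=1}^T(z-x_t)^\top w_t\le\frac\lambda4+\lambda\,\mathrm E\log\frac{q_{T+1}(z)}{q_1(z)}\le\frac\lambda4+\lambda\log|\mathcal A|.$$
Passing from $\mathcal A$ to $\mathcal D$ costs at most $R$, and $\log|\mathcal A|\le C\log T$. ∎

### 4.2 Proof of Theorem 1(b)

Fix $a$ and $\kappa$. For a unit vector $u$, let $g_u(x)=h(u)-u^\top x$, which lies in $[0,2]$ on $\mathcal D$. The next lemma shifts the mean while barely changing the feedback, especially at actions where $g_u$ is small.

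**Lemma 4.** *There is a number $K'$, with $1/R\le K'\le C(\log T)^C$, that has the following property. Let $1/T\le\|e\|\le1$. Let $g$ be either the constant $1$, or $g_u$ for a unit vector $u$ with $|h(u)|\ge\kappa$. Then some probability measure $\nu$ on $\mathcal B_R$ satisfies*
$$\Big\|w_\nu-\frac e{K'}\Big\|\le\frac1{T^2},\qquad |F_\nu(x)|\le\frac1{10}\Big(\|e\|^{1/a}g(x)+\frac1T\Big)\quad\text{for all }x\in\mathcal D.$$

Write $\varepsilon=\|e\|$. Let $\nu_+=\nu$, and let $\nu_-$ be its image under $w\mapsto-w$. For $r\in[0,1]$ and a unit vector $u$, consider i.i.d. vectors drawn from one of the two laws
$$\mu_\pm=\tfrac12\delta_{ru/K'}+\tfrac12\nu_\pm.$$
Their means are within $1/(2T^2)$ of $(ru\pm e)/(2K')$. Define
$$\ell_\pm(x)=h(ru\pm e)-x^\top(ru\pm e)\ge0.$$
By Jensen's inequality, the expected regret under $\mu_\pm$ is at least
$$\frac1{2K'}\mathrm E_\pm\sum_{t=1}^T\ell_\pm(x_t)-\frac1T.\tag{6}$$
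We also have the identity
$$\ell_+(x)+\ell_-(x)=\Delta(ru,e)+2r\,g_u(x).\tag{7}$$

On $\mathcal D$, we have $F_{\mu_+}-F_{\mu_-}=F_\nu$ and $|F_{\mu_\pm}|\le0.65$. Bounding relative entropy by the $\chi^2$ divergence, the two laws of the bit at $x$ have relative entropy at most
$$\frac{F_\nu(x)^2}{1-F_{\mu_-}(x)^2}\le\frac{\varepsilon^{2/a}g(x)^2+T^{-2}}{25}.\tag{8}$$

We use the following form of Le Cam's argument. Suppose that the two laws of a transcript have relative entropy at most $3/25$, so that their total variation distance is at most $1/4$. If $Z_+,Z_-\ge0$ are functions of the transcript with $Z_++Z_-\ge B$, then
$$\mathrm E_+Z_++\mathrm E_-Z_-\ge3B/4.\tag{9}$$

**The first term of $\Gamma_T$.** Take $r=0$, $g=1$ and $\varepsilon=T^{-a/2}$. By (8), the full transcripts have relative entropy at most $2/25$. Since $\mathcal D$ has interior, $\Delta(0,e)\ge c\varepsilon$. Now (6), (7) and (9) give $V_T\ge cT^{1-a/2}/K'$.

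**The second term of $\Gamma_T$.** Fix $s\in(0,1]$ with $\rho_\kappa(s)>0$, and let $(u,e_0)$ attain $\rho_\kappa(s)$. Set
$$r=\min\{1,\ (T\rho_\kappa(s))^{-a/2}/s\},\qquad e=re_0,\qquad g=g_u.$$
The quantity we must match is
$$B=T\Delta(ru,e)=rT\rho_\kappa(s)=\min\{T\rho_\kappa(s),\ (T\rho_\kappa(s))^{1-a/2}/s\}.$$
If $\varepsilon<1/T$, then $B\le2$ and the first term suffices. Otherwise Lemma 4 applies.

Let $t^*$ be the first $t$ with $\sum_{i\le t}g_u(x_i)>\varepsilon^{-2/a}$, or $T$ if there is none. Stop the transcript just after $x_{t^*}$ is chosen, before its bit is seen. By the chain rule, (8) and $g_u^2\le2g_u$, the stopped transcripts have relative entropy at most $3/25$.

Put $Z_\pm=\sum_{t\le t^*}\ell_\pm(x_t)$. By (7),
$$Z_++Z_-\ge\min\{B,\ 2r\varepsilon^{-2/a}\}=B,$$
because $\varepsilon\le rs\le(T\rho_\kappa(s))^{-a/2}$. Then (6) and (9) give $V_T\ge3B/(16K')-1/T$. Taking the supremum over $s$ completes the proof. ∎

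### 4.3 Proof of Lemma 2

We need the following consequence of Markov's inequality.

**Lemma 5.** *Every polynomial $Q$ of degree at most $n$ satisfies $\|\nabla Q\|\le Cn^2\|Q\|_E$ on $E$. There is a set $N\subset\mathcal D$ with $|N|\le Cn^{2d}$ such that $\|Q\|_E\le Cn^d\|Q\circ\Psi^{-1}\|_N$ for all such $Q$.*

We first bound the Taylor coefficients of the feedback in the variable $v$. Fix a unit vector $\xi$ and $w\in\mathcal B_R$, and let $t=\xi^\top w/R\in[-1,1]$. Consider
$$f(\zeta)=\theta\big(\Psi(\zeta\xi)^\top w\big)=\tanh\frac{\pi t\zeta}{1-\zeta^2},\qquad|\zeta|<1.$$
Observe that
$$\operatorname{Re}\frac{\zeta}{1-\zeta^2}=\frac{(1-|\zeta|^2)\operatorname{Re}\zeta}{|1-\zeta^2|^2}.$$
The poles of $\tanh$ are imaginary, so a pole of $f$ would require $\zeta=iy$ with $y$ real. There the argument of $\tanh$ has modulus $\pi|ty|/(1+y^2)<\pi/2$. Hence $f$ is holomorphic on the disc, and $f(\zeta)=\sum_{k\text{ odd}}a_k\zeta^k$ with real coefficients and $a_1=\pi t$.

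We now use the classical argument of Rogosinski for typically real functions. Suppose $t>0$. Since $\operatorname{Re}\tanh z$ has the sign of $\operatorname{Re}z$, the number $\operatorname{Re}f(re^{i\phi})$ has the sign of $\cos\phi$. For odd $k$ we have $|\cos k\phi|\le k|\cos\phi|$. Therefore, for $r<1$,
$$|a_k|r^k=\frac1\pi\Big|\int_0^{2\pi}\operatorname{Re}f(re^{i\phi})\cos k\phi\,d\phi\Big|\le\frac k\pi\int_0^{2\pi}\operatorname{Re}f(re^{i\phi})\cos\phi\,d\phi=ka_1r.$$
Letting $r\to1$ gives $|a_k|\le\pi k$. By symmetry, the same holds for $t\le0$.

Let $F=F_\mu-F_{\mu'}$. The coefficient $a_k$ is the value at $\xi$ of the degree-$k$ Taylor term of $v\mapsto\theta(\Psi(v)^\top w)$. Integrating over $w$, we obtain on the open unit ball
$$F(\Psi(v))=\sum_{k\text{ odd}}Q_k(v),\qquad Q_1(v)=\frac\pi R(w_\mu-w_{\mu'})^\top v.$$
Here $Q_k$ is a homogeneous polynomial of degree $k$, bounded by $2\pi k$ on the unit sphere.

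Since $E$ is a compact subset of the open ball, some $n\le C\log T$ makes $Q=\sum_{k\le n}Q_k$ approximate $F\circ\Psi$ within $1/T$ on $E$. Take $N$ from Lemma 5 for this $n$.

Let $G$ be the derivative of $Q$ in the unit direction of $w_\mu-w_{\mu'}$. Then $G$ is even, and $G(0)=\frac\pi R\|w_\mu-w_{\mu'}\|$. By Lemma 5,
$$\|G\|_E\le Cn^{d+2}\big(\|F\|_N+1/T\big).$$
On the unit sphere, the radial and tangential derivatives of $Q_k$ are each at most $2\pi k^2$, by Euler's identity and Bernstein's trigonometric inequality. Hence $\|G\|_*\le4\pi n^3$. Substituting these bounds into (4) proves the lemma. ∎

### 4.4 Proof of Lemma 3

Write $\Gamma=\Gamma_T(\alpha,\rho)$ and $\tau=\Gamma/T\ge T^{-\alpha/2}$. Let
$$u=w_{\mu'},\qquad r=\|u\|,\qquad e=w_\mu-u,\qquad\varepsilon=\|e\|.$$
Let $\bar x$ maximize $x^\top u$ over $\mathcal D$. Set $\gamma=\min\{1,\tau/r\}$, with $\gamma=1$ if $r=0$.

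The distribution $P$ spreads mass $\gamma$ uniformly over $N$, and puts the rest on a point of $\mathcal A$ within $1/T$ of $\bar x$. It does not depend on $\mu$.

Since $h(u-e)\ge h(u)-\bar x^\top e$, we have $h(w_\mu)-\bar x^\top w_\mu\le\Delta(u,e)$. Every action loses at most $2(r+\varepsilon)$. So the left side of the lemma is at most
$$\Delta(u,e)+2\gamma\varepsilon+2\tau+R/T.\tag{10}$$
Put $I=T\gamma\varepsilon^{2/\alpha}$. We show that (10) is at most $C\tau(1+I)$, and may assume $\varepsilon>0$.

If $\varepsilon\le T^{-\alpha/2}$, then $\gamma\varepsilon\le\tau$. Otherwise, $\gamma\varepsilon\le\gamma\varepsilon^{2/\alpha}T^{1-\alpha/2}\le\tau I$. It remains to bound $\Delta(u,e)$.

*Case $r\le\tau$.* Here $\gamma=1$, so $\Delta(u,e)\le2\gamma\varepsilon$.

*Case $\tau<r\le\varepsilon$.* Here
$$\tau I=\frac{T\tau^2\varepsilon^{2/\alpha}}r\ge\varepsilon\,T\tau^2\varepsilon^{2/\alpha-2}\ge\varepsilon\,T\tau^{2/\alpha}\ge\varepsilon\ge\frac{\Delta(u,e)}2.$$

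*Case $r>\max\{\tau,\varepsilon\}$.* With $s=\varepsilon/r$, homogeneity gives $\Delta(u,e)\le r\rho(s)$. If $\rho(s)\le\tau$, this is at most $R\tau$. Otherwise, the definition of $\Gamma$ forces $s\ge(T\rho(s))^{1-\alpha/2}/\Gamma$. Consequently,
$$I=\Gamma r^{2/\alpha-1}s^{2/\alpha}\ge\big(r\rho(s)/\tau\big)^{2/\alpha-1}.$$
As $2/\alpha-1\ge1$, we get $r\rho(s)\le\tau\max\{1,I\}$.

Finally, Lemma 2 gives
$$I\le2K^{2/\alpha}\Big(1+T\sum_xP(x)\big(F_\mu(x)-F_{\mu'}(x)\big)^2\Big),$$
and the lemma follows. ∎

### 4.5 Proof of Lemma 4

Section 4.3 turned feedback functions into polynomials. We now go in the opposite direction, through an auxiliary family of links
$$\psi_j(u)=\operatorname{Im}\,(1-iu/\pi)^{-j},\qquad j=1,2,\dots$$
Let $m=\lceil d/2\rceil+1$, and for $\|v\|<1$ put
$$\chi(v)=\frac{(1-\|v\|^2)^m}{1+\|v\|^2}\in(0,1].$$

**Lemma 6.** *For every odd real polynomial $Q$ of degree at most $n$, there is a signed measure $\nu_0$ on $\mathcal B_R$ with $\|\nu_0\|\le n\|Q\|_*$ and*
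$$\int\psi_m\big(\Psi(v)^\top w\big)\,d\nu_0(w)=\chi(v)Q(v)\qquad\text{for all }\|v\|<1.$$

**Lemma 7.** *For $\delta\in(0,1/2)$, there is a signed measure $\Lambda$ on $[0,1]$ with $\|\Lambda\|\le C\log^C(2/\delta)$ and*
$$\Big|\int\theta(su)\,d\Lambda(s)-\psi_m(u)\Big|\le\delta|u|\qquad\text{for all }|u|\le R.$$

**A factor that is small on the decision set.** There is an even polynomial $G$ with
$$\|G\|_*\le1,\qquad g_0:=G(0)\in(0,1),\qquad\|G\|_E\le g_0^{1/a}.$$
If $a=1$, take $G=1/2$. Otherwise $a>\alpha$, so some $G$ violates (4) with $a$ in place of $\alpha$. Normalize it so that $\|G\|_*=1$ and $G(0)>0$. A violating polynomial is not constant, so the maximum principle gives $G(0)<1$.

**A factor that vanishes on the optimal face.** If $g=1$, let $W=1$. If $g=g_u$, let
$$W(v)=(1-v^\top v)^2-\Big(\frac{2\pi\,u^\top v}{R\,h(u)}\Big)^2.$$
In the latter case, with $x=\Psi(v)$,
$$W(v)=(1-\|v\|^2)^2\,\frac{g_u(x)\,(h(u)+u^\top x)}{h(u)^2}.$$
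In both cases $W$ is even, $W(0)=1$, $\|W\|_*\le C$, and $|W(v)|\le Cg(\Psi(v))$ on $E$.

**The product.** Let $\varepsilon=\|e\|$, and let $l\ge0$ be the largest integer with $g_0^l\ge\varepsilon$. Then $l\le C\log T$. Define the odd polynomial
$$Q(v)=(e^\top v)\,\big(G(v)/g_0\big)^l\,W(v).$$
It has $\nabla Q(0)=e$ and $\|Q\|_*\le C$. Since $g_0^l<\varepsilon/g_0$, on $E$ it satisfies
$$|Q(v)|\le g_0^{l/a}|W(v)|\le C\varepsilon^{1/a}g(\Psi(v)).$$

Take $\nu_0$ from Lemma 6, and $\Lambda$ from Lemma 7 with $\delta=T^{-3}$. Let $\nu_1$ be the image of $\Lambda\otimes\nu_0$ under $(s,w)\mapsto sw$. Then $\|\nu_1\|\le C(\log T)^C$, and
$$\big|F_{\nu_1}(x)-(\chi Q)(\Psi^{-1}(x))\big|\le T^{-2}\|x\|\qquad\text{for }\|x\|\le1.$$
Comparing gradients at $x=0$ gives $\|w_{\nu_1}-Re/\pi\|\le2T^{-2}$.

Multiply $\nu_1$ by $\pi/(RK')$, where $K'=C(\log T)^C$ is large enough and does not depend on $e$ or $u$. The result has total variation at most $1$ and satisfies both required inequalities.

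To make it a probability measure, replace each negative mass at $w$ by the same positive mass at $-w$, and put any remaining mass at $0$. Since $\theta$ is odd, this changes neither the mean nor the feedback function. ∎

### 4.6 Proof of Lemma 6

We may assume that $d$ is even, so that $2m=d+2$. For odd $d$, add a variable on which $Q$ does not depend, and project the resulting measure back to $\mathbb R^d$.

Write $Q=\sum_{k\text{ odd}}Q_k$ in homogeneous parts. By Cauchy's estimate, $|Q_k|\le\|Q\|_*$ on the unit sphere. For $(\omega,t)\in\mathbb R^d\times\mathbb R^2$, define
$$Y_k(\omega,t)=\sum_{j\ge0}\frac{(-1)^j\|t\|^{2j}}{4^j(j!)^2}\,(\nabla^2)^jQ_k(\omega),$$
where $\nabla^2$ denotes the Laplacian. In $\mathbb R^2$ we have $\nabla^2\|t\|^{2j}=4j^2\|t\|^{2j-2}$. So $Y_k$ is a homogeneous harmonic polynomial of degree $k$, and $Y_k(\omega,0)=Q_k(\omega)$.

On the unit sphere of $\mathbb R^{d+2}$, substitute $\|t\|^2=1-\|\omega\|^2$. This turns $Y_k$ into a polynomial $H_k(\omega)$ of degree at most $k$, which equals $Q_k$ when $\|\omega\|=1$.

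The uniform law on that sphere projects to the uniform law on the unit ball $\mathcal B_1\subset\mathbb R^d$. Write $\mathrm E_\omega$ for expectation under the latter. A spherical harmonic of degree $k$ is orthogonal to all polynomials of lower degree. Hence so is $H_k$ under $\mathrm E_\omega$.

In particular, $H_k$ is orthogonal to $\omega^\top\nabla H_k-kH_k$. The divergence theorem now gives
$$\int_{\partial\mathcal B_1}Q_k^2=\int_{\mathcal B_1}\operatorname{div}(H_k^2\,\omega)=(d+2k)\int_{\mathcal B_1}H_k^2.$$
The area of $\partial\mathcal B_1$ is $d$ times the volume of $\mathcal B_1$. Therefore $\mathrm E_\omega|H_k|\le\|Q\|_*$.

Poisson's formula for $Y_k$ at the point $(\zeta v,0)$ states that
$$\zeta^kQ_k(v)=(1-\zeta^2\|v\|^2)\,\mathrm E_\omega\frac{H_k(\omega)}{(1-2\zeta v^\top\omega+\zeta^2\|v\|^2)^m}$$
for real $\zeta$ with $|\zeta|\,\|v\|<1$. The roots of the denominator have modulus $1/\|v\|$, so the identity extends to complex $\zeta$ in the same range. Set $\zeta=i$ and take imaginary parts:
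$$(-1)^{(k-1)/2}\chi(v)Q_k(v)=\mathrm E_\omega\big[H_k(\omega)\,\psi_m\big(\Psi(v)^\top R\omega\big)\big].$$
Take the signed measure with density $\sum_k(-1)^{(k-1)/2}H_k$ relative to the uniform law on $\mathcal B_1$. Its image under $\omega\mapsto R\omega$ is the required $\nu_0$. ∎

### 4.7 Proof of Lemma 7

We use a standard rule for numerical differentiation.

**Lemma 8.** *Fix an open set $O\subset\mathbb C$ containing $[0,1]$, a point $s_0\in[0,1]$ and an integer $k\ge1$. For each $\delta\in(0,1/2)$, there are $O(\log(1/\delta))$ nodes $s_i\in[0,1]$ and real weights $c_i$, with $\sum_i|c_i|\le C\log^{2k+1}(1/\delta)$, such that*
$$\Big|\varphi^{(k)}(s_0)-\sum_ic_i\varphi(s_i)\Big|\le\delta\sup_O|\varphi|$$
*for all holomorphic $\varphi$ on $O$. The constants depend only on $O$ and $k$.*

We have $\psi_1(u)=\pi u/(\pi^2+u^2)$. The partial fraction expansion of $\tanh$, with sums over positive odd $j$, is
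$$\theta(u)=\sum_{j\text{ odd}}\frac{4u}{u^2+\pi^2j^2}=\frac4\pi\sum_{j\text{ odd}}\frac{\psi_1(u/j)}j.$$
Let $\operatorname{mob}$ be the Möbius function. Möbius inversion gives
$$\psi_1(u)=\frac\pi4\sum_{j\text{ odd}}\frac{\operatorname{mob}(j)}{j}\,\theta(u/j).\tag{11}$$
The rearrangement is justified by $|\psi_1(u)|\le|u|/\pi$. Since $|\theta(u)|\le|u|/2$, truncating (11) at $j\le J$ causes an error of at most $|u|/J$. The retained coefficients have absolute sum at most $1+\log J$.

Next,
$$\psi_m(u)=\frac1{(m-1)!}\,\frac{d^{m-1}}{ds^{m-1}}\Big[s^{m-1}\psi_1(su)\Big]_{s=1}.$$
For small $u$ this follows from the geometric series, and both sides are rational in $u$.

Uniformly over $|u|\le R$, the function $s^{m-1}\psi_1(su)/u=\pi s^m/(\pi^2+s^2u^2)$ is holomorphic and bounded on a fixed neighborhood of $[0,1]$. By Lemma 8, $\psi_m(u)$ is therefore within $\delta|u|/2$ of a fixed linear combination of the values $\psi_1(s_iu)$. Its coefficients have absolute sum $S\le C\log^C(2/\delta)$.

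Replace each $\psi_1(s_iu)$ by the truncation of (11) with $J=\lceil2S/\delta\rceil$. This gives the measure $\Lambda$. ∎

## 5 Conclusions

We determined the regret exponent of adversarial linear optimization under logit feedback in terms of two properties of the decision set: its curvature, and the stability of continuation from it to the origin. The $\sqrt T$ rate of the stochastic problem survives on the unit ball. It fails on every polytope of dimension at least two, and on every convex body that misses the origin.

Two questions remain. First, our bounds can differ for an asymmetric body whose flattest parts are supported only by hyperplanes through the origin, and we do not determine the rate there. Second, Theorem 1 treats the dimension as fixed, and its algorithm is inefficient. It would be useful to extend the guarantees of Theorem 5 to all the optimal exponents.

## Appendix A. Proof of Lemma 1

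The body $\mathcal D$ contains a nondegenerate segment $\{t\xi:t_0\le t\le t_1\}$ with $t_0>0$ and $\|\xi\|=1$. Its preimage under $\Psi$ is $\{t\xi:t\in I\}$ for an interval $I\subset(0,1)$. Apply the two-constants theorem to $\zeta\mapsto G(\zeta\xi)$ on the unit disc slit along $I$. It shows that $\alpha$ is at least the harmonic measure of $I$ at $0$, which is positive.

As $R\to0$, the endpoints of $I$ are $(1+o(1))Rt_i/(2\pi)$. After rescaling by $1/R$, the slit contains a fixed interval, while the radius of the disc tends to infinity. By recurrence of planar Brownian motion, the harmonic measure tends to $1$.

If $0\in\mathcal D$, then $0\in E$ and $\alpha=1$. Otherwise, let $r_0>0$ be the distance from $0$ to $\mathcal D$, and take $G(v)=(1-v^\top v)/2$. Then $\|G\|_*=1$ and $G(0)=1/2$. Moreover, $\|G\|_E<1/2$ and $\|G\|_E\le\pi/(Rr_0)$. By (4),
$$\alpha\le\frac{\log2}{\log(1/\|G\|_E)}.$$
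This is less than $1$, and it tends to $0$ as $R\to\infty$. ∎

## Appendix B. Proofs of Corollaries 2 and 3

**Corollary 2.** Since $\rho(s)\le2$ for $s\le1$, replacing $\alpha$ by $a$ decreases $\Gamma_T$ by a factor of at most $(2T)^{(a-\alpha)/2}$. So Theorem 1(b) gives $V_T\ge T^{-o(1)}\Gamma_T(\alpha,\rho_\kappa)$. The loss is polylogarithmic when $\alpha=1$.

(i) If $0$ is interior to $\mathcal D$, then $h$ is bounded below by a positive constant on the unit sphere. If $\mathcal D$ has a center of symmetry, then $\Delta(-u,e)=\Delta(u,e)$, and $h(u)+h(-u)$ is at least the minimal width of $\mathcal D$. In both cases $\rho_\kappa=\rho$ for small $\kappa$.

(ii) Suppose first that the modulus is $s^p$. The two terms in the minimum defining $\Gamma_T$ agree at $s_*=T^{-\alpha/(2+p\alpha)}$, where they equal $T^{2/(2+p\alpha)}$. Below $s_*$ the minimum is increasing. On $[s_*,1]$ it is a power of $s$, so it is largest at an endpoint. Hence $\Gamma_T=\Theta(T^\beta)$.

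For ellipsoids, $\rho(s)=\Theta(s^2)$. For balls of the norm dual to $\ell_p$, the classical modulus of smoothness of $\ell_p$ gives $\rho(s)=\Theta(s^p)$. Part (i) applies to both.

A polytope has a facet whose hyperplane misses the origin, since otherwise it would be a cone. Let $u$ be its outer unit normal, and let $x\ne x'$ lie in that facet. Then $\Delta(u,e)\ge(x-x')^\top e$. So $cs\le\rho_\kappa(s)\le\rho(s)\le2s$ for $\kappa=|h(u)|$.

(iii) The upper bound follows from the calculation in (ii), because $\rho(s)=O(s^{p'})$ for all $p'<p$. If $p=2$, the term $T^{1-\alpha/2}$ already gives equality.

If $p<2$, there are $s_k\to0$, unit vectors $u_k$ and vectors $e_k$ with $\|e_k\|\le s_k$ such that $\Delta(u_k,e_k)\ge s_k^{p+o(1)}$. Pass to a subsequence with $u_k\to u_\infty$. Suppose that $h(u_\infty)\ne0$, or that we are in case (i). Then $\rho_\kappa(s_k)\ge s_k^{p+o(1)}$ for some $\kappa>0$. At the horizons $T_k=\lceil s_k^{-(2+p\alpha)/\alpha}\rceil$, we obtain $V_{T_k}\ge T_k^{\beta-o(1)}$.

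Translating the body by $z$ preserves $\Delta$ and adds $z^\top u_\infty$ to $h(u_\infty)$. So only one hyperplane of translations is excluded. ∎

**Corollary 3.** Let $\mu$ be the true law. Query each point of $N$ exactly $\lfloor T/|N|\rfloor$ times, and let $\widehat F$ be the vector of sample means. Choose a probability measure $\widehat\mu$ minimizing $\|F_{\widehat\mu}-\widehat F\|_N$. Then
$$\mathrm E\|F_{\widehat\mu}-F_\mu\|_N\le2\lfloor T/|N|\rfloor^{-1/2}.$$
Lemma 2 and Jensen's inequality give the upper bound for the estimate $w_{\widehat\mu}$.

For the lower bound, use the first pair of laws in Section 4.2. Their means differ by at least $T^{-a/2}/(2K')$. Apply (9) to the two estimation errors, and take $a$ arbitrarily close to $\alpha$. ∎

## Appendix C. Proof of Theorem 4

Let $F=F_\mu-F_{\mu'}$. Since the link is entire, the Taylor polynomial $Q$ of $F$ of some degree $n=o(\log T)$ approximates $F$ within $1/T$ on the unit ball, uniformly in $\mu,\mu'$. We have $\nabla Q(0)=\theta'(0)(w_\mu-w_{\mu'})$.

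The body $\mathcal D$ contains a ball. Chebyshev's growth bound along lines through its center gives $|Q|\le C^n\max_{\mathcal D}|Q|$ on the unit ball. By Markov's inequality, $\|\nabla Q(0)\|\le n^2C^n\max_{\mathcal D}|Q|$.

The proof of Lemma 5 also applies with $\Psi$ replaced by the identity. Thus Lemma 2 holds with $\alpha=1$ and $K=T^{o(1)}$. Replace $\sigma(yu)$ by $(1+y\theta(u))/2$ in (3). Sections 4.1 and 4.4 use no other property of the link. ∎

## Appendix D. Proof of Theorem 5

**Construction of (5).** Apply Lemma 8 with $k=1$, $s_0=0$, $O=\{|s|<2\}$ and accuracy $\delta/(4(1+U))$. For $|u|\le U$, the function $\varphi(s)=\theta(su/(1+U))$ is bounded by $2$ on $O$, and $\varphi'(0)=u/(2(1+U))$. Draw $i$ with probability proportional to $|c_i|$, and set
$$s=\frac{s_i}{1+U},\qquad b=2(1+U)\operatorname{sign}(c_i)\sum_j|c_j|.$$
This gives (5) with absolute constants. We take $M\ge1$.

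**(a)** Set $\delta=1/(2dT)$ and $U=R\sqrt{2\ell/d}$. Here $\ell$ is a large absolute multiple of $\log(2dT(1+R))$, so that $2(M+R)e^{-\ell}\le\delta$. Concentration on the sphere gives $\Pr[|\xi^\top w_t|>U]\le2e^{-\ell}$.

The conditional mean of $\widehat w_t$ is the deterministic vector $\widetilde w_t=d\,\mathrm E[b\,\theta(s\xi^\top w_t)\xi]$. Since $d\,\mathrm E[\xi\xi^\top]$ is the identity, $\|\widetilde w_t-w_t\|\le2d\delta=1/T$.

Following Bubeck et al. (2012), use the convex potential $\Phi(z)=\|z\|-\log(1+\|z\|)$. The conditional mean of $x_t$ is $\nabla\Phi(z_t)=z_t/(1+\|z_t\|)$. The Hessian of $\Phi$ at $z$ has norm at most $1/(1+\|z\|)$.

Since $\|\eta\widehat w_t\|\le(1+\|z_t\|)/2$, this norm is at most $2\gamma_t$ along the update. Hence
$$\Phi(z_{t+1})\le\Phi(z_t)+\eta\nabla\Phi(z_t)^\top\widehat w_t+\gamma_t\eta^2\|\widehat w_t\|^2.$$
The last term has conditional mean at most $\eta^2d^2M^2$. Summing and applying Jensen's inequality,
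$$\Phi\Big(\eta\sum_t\widetilde w_t\Big)\le\eta\,\mathrm E\sum_tx_t^\top\widetilde w_t+\eta^2d^2M^2T.$$
The regret is therefore at most
$$2+\frac{\log(2+RT)}\eta+\eta d^2M^2T=\widetilde O\big((d+R\sqrt d)\sqrt T\big).$$

**(b)** A barycentric spanner is a basis $v_1,\dots,v_d\in\mathcal D$ in which every point of $\mathcal D$ has coordinates in $[-1,1]$. Any basis in $\mathcal D$ with maximal absolute determinant has this property. In these coordinates, the reward vector has entries $v_i^\top w_t\in[-R,R]$.

Let $\gamma=dT^{-1/3}$. If $\gamma>1$, the trivial bound $2RT$ suffices. Otherwise, use (5) with $U=R$ and $\delta=1/(2dT)$, and run projected gradient ascent from $0$ in these coordinates.

With probability $1-\gamma$, submit the current iterate and use the gradient estimate $0$. With probability $\gamma$, draw $i$ uniformly and submit $sv_i\in\mathcal D$. In that case, use $d\,b\,y_t/\gamma$ times the $i$-th coordinate vector as the estimate.

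Each coordinate of the estimate has bias at most $\delta$, and its expected squared norm is at most $d^2M^2/\gamma$. With step size $\eta$, the standard gradient ascent bound gives regret at most
$$\frac d{2\eta}+\frac{\eta d^2M^2T}{2\gamma}+2d\delta T+2R\gamma T.$$
Optimizing $\eta$ yields $(M+2R)\,d\,T^{2/3}+1$. ∎

## Appendix E. Polynomial Inequalities

Markov's inequality states that a polynomial $f$ of degree at most $n$ on an interval of length $l$ satisfies $\max|f'|\le(2n^2/l)\max|f|$.

**Proof of Lemma 5.** Let $\mathcal D$ contain the ball of radius $r_0$ around $x_0$. Fix $v\in E$ and put $x=\Psi(v)$. For $\|z-x_0\|\le r_0/2$, let $e_z=\Psi'(v)^{-1}(z-x)$. By Taylor's theorem,
$$\Psi(v+se_z)=(1-s)x+s(z+O(s)),$$
uniformly in $v$ and $z$. By convexity of $\mathcal D$, there is a constant $s_1>0$ such that $v+se_z\in E$ for $0\le s\le s_1$.

Markov's inequality on this segment gives $|\nabla Q(v)^\top e_z|\le2n^2\|Q\|_E/s_1$. The differences $e_z-e_{z'}$ cover a ball of fixed radius around $0$. This proves the gradient bound.

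It follows that $Q\circ\Psi^{-1}$ is $C_1n^2\|Q\|_E$-Lipschitz on the convex set $\mathcal D$, for a constant $C_1$. Let $N$ be a $1/(2C_1n^2)$-net of $\mathcal D$ with $|N|\le Cn^{2d}$. Then
$$\|Q\|_E\le2\max_{x\in N}|Q(\Psi^{-1}(x))|\le2\sqrt{|N|}\,\|Q\circ\Psi^{-1}\|_N.\qquad∎$$

**Proof of Lemma 8.** Interpolate $\varphi$ at $n+1$ Chebyshev nodes, and take the $k$-th derivative of the interpolant at $s_0$. This is a rule of the form $\sum_ic_i\varphi(s_i)$, exact for polynomials of degree at most $n$. The Lebesgue constant is $O(\log n)$, so Markov's inequality gives $\sum_i|c_i|\le Cn^{2k+1}$.

By Bernstein's theorem, the degree-$n$ Chebyshev truncation of $\varphi$ has error at most $Ce^{-cn}\sup_O|\varphi|$ inside a fixed ellipse around $[0,1]$. By Cauchy's estimate, the same holds for its $k$-th derivative at $s_0$. The error of the rule is thus at most $Cn^{2k+1}e^{-cn}\sup_O|\varphi|$. Take $n=O(\log(1/\delta))$. ∎

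## References

- M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
- J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.
- B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. STOC, 2004.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. Mathematics of Operations Research, 2014.
- S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
- L. Demanet, A. Townsend. Stable extrapolation of analytic functions. Foundations of Computational Mathematics, 2019.
- L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.
- S. Filippi, O. Cappé, A. Garivier, C. Szepesvári. Parametric bandits: The generalized linear case. NIPS, 2010.
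- D. J. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
- J. Fox, K. Kim, S. Ryan, P. Bajari. The random coefficients logit model is identified. Journal of Econometrics, 2012.
- T. Kerdreux, C. Roux, A. d'Aspremont, S. Pokutta. Linear bandits on uniformly convex sets. JMLR, 2021.
- S. Kim, J. Lee, S.-Y. Yun. A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971, 2026.
- J. Kirschner, T. Lattimore, A. Krause. Information directed sampling for linear partial monitoring. COLT, 2020.
- T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. COLT, 2022.
- T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.
- T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. COLT, 2020.
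- J. Lee, M. Oh. Nonstationary generalized linear bandits with discounted online mirror descent. arXiv:2605.25590, 2026.
- Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.
- J. Wang, P. Zhao, Z.-H. Zhou. Revisiting weighted strategy for non-stationary parametric bandits and MDPs. arXiv:2601.01069, 2026.
- Y. Xu, A. Zeevi. Bayesian design principles for frequentist sequential learning. ICML, 2023.
- L. Zhang, T. Yang, R. Jin, Z.-H. Zhou. Online stochastic linear optimization under one-bit feedback. arXiv preprint, 2015.
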